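# On the Cost of Minimizing Non-Monotone Classification Calibrated Surrogates

Claude

*Autonomous unpublished manuscript*

## Abstract

Nock and Nielsen (2008) gave an algorithm, ULS, that fits linear separators to strictly convex differentiable classification calibrated surrogates, with a convergence rate under a weak learning assumption. We ask how far *any* algorithm could improve on it when the loss attains its minimum, so that the weights in this assumption are signed. Take features bounded by 1, a fixed edge $\gamma$, and at least $1/\varepsilon$ examples. For the squared loss, we prove that the optimal number of weak learner calls needed to output a linear separator of risk $\varepsilon$ is $(1+o(1))\ln^2(1/\varepsilon)/(4\kappa(\gamma))$ as $\varepsilon\to0$. Here $\kappa(\gamma)$ is an explicit integral, close to $\gamma^2$ for small $\gamma$. The lower bound holds for randomized algorithms with unlimited computation. The upper bound is met by an efficient algorithm that knows $\gamma$ and $\varepsilon$. Both bounds extend to all non-monotone losses of the class, and they match when the minimum is locally symmetric or of power type. None of these losses admits AdaBoost's geometric rate uniformly in the sample size.

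## 1 Introduction

Classification calibration makes the minimization of a convex surrogate statistically sound [2], but says nothing about its cost. Nock and Nielsen [9] took up this question for strictly convex losses (SCL), which include the exponential, logistic and squared losses. They bound the number of iterations of their algorithm, ULS, under a weak learning assumption (WLA), and note that the bound is not always optimal. Their analysis has since been extended to other losses and models [7].

For the exponential and logistic losses, AdaBoost reaches surrogate risk $\varepsilon$ in $O(\gamma^{-2}\ln(1/\varepsilon))$ calls [12]. This order is optimal for the 0/1 risk of weighted majorities [5]; see also [1]. The lower bounds in [8, 13] concern specific algorithms, without weak learnability. For regression, the closest work is by Duffy and Helmbold [4]. They obtain a geometric rate for the squared loss under a correlation assumption, which for binary features is stronger than the WLA. With a two-sided exponential potential run in stages, they also bring all $m$ residuals below $s$ in $O(\gamma^{-2}\ln m\,\ln(1/s))$ calls. We know of no lower bound showing that a product of two logarithms is necessary.

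In this paper, we prove that it is, and we find the leading constant. Write $L=\ln(1/\varepsilon)$ and $M=\min\{L,\ln m\}$. Fix $\gamma$, and let $\varepsilon\to0$ with $\ln m/\ln L\to\infty$. For the squared loss, the best algorithm that outputs linear separators makes

$$(1+o(1))\,\frac{M(2L-M)}{4\kappa(\gamma)}\ \text{ calls},\qquad \kappa(\gamma)=\int_0^{\ln\frac{1+\gamma}{1-\gamma}}-\ln(\cosh x-\gamma\sinh x)\,\frac{dx}{x}.$$

The maximum of $-\ln(\cosh x-\gamma\sinh x)$ is AdaBoost's exponent. Its integral appears here because a loss with a minimum forces the margins to concentrate at every scale, and one feature serves only a limited range of scales. We also show that, on this loss, classical ULS can need a power of $1/\varepsilon$ iterations, with an exponent of order $1/\gamma$.

Section 2 sets up the model and section 3 describes the losses. Section 4 proves the lower bound, section 5 gives the algorithm, and section 6 returns to ULS.

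## 2 Preliminary definitions

We write $x_+\doteq\max\{x,0\}$ and $\ln_+x\doteq\ln\max\{x,1\}$. The sign $\sigma(x)$ is $+1$ if $x\ge0$ and $-1$ otherwise. A sample consists of $m$ distinct observations $\boldsymbol o_i$ with labels $y_i^*\in\{-1,+1\}$. Features $h_t$ take values in $[-1,1]$, and we let $v_{t,i}\doteq y_i^*h_t(\boldsymbol o_i)$. A linear separator (LS) $H=\sum_t\alpha_th_t$ has *margin* $\sum_t\alpha_tv_{t,i}$ on example $i$.

Fix $\gamma\in(0,1)$. A *$\gamma$-weak learner* receives any $\boldsymbol w_t\in\mathbb R^m$ and returns a feature such that

$$\textbf{(WLA)}\qquad\sum_i w_{t,i}v_{t,i}\ \ge\ \gamma\,\|\boldsymbol w_t\|_1 .\tag{1}$$

Up to the sign of the feature, this is assumption (22) of [9] for one feature per iteration. A negative weight amounts to flipping a label. ULS produces such weights whenever a margin exceeds the minimizer of the loss.

A *booster* makes $T$ adaptive calls and then outputs any LS built on the $T$ features received. It knows the sample and all parameters, it may be randomized, and its computation is unlimited. In particular, it may refit all coefficients, as the totally corrective version of ULS does.

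For a loss $\psi$, the *excess risk* of $H$ is $(1/m)\sum_i\psi(y_i^*H(\boldsymbol o_i))-\inf\psi$. We let $N_\psi(\varepsilon,\gamma,m)$ be the least $T$ for which some booster has excess risk at most $\varepsilon$, with probability at least $1/2$, against every $\gamma$-weak learner.

With $a\doteq\operatorname{artanh}\gamma$, define

$$g(x)\doteq-\ln(\cosh x-\gamma\sinh x)=\ln\frac{\cosh a}{\cosh(x-a)},\qquad \kappa(\gamma)\doteq\int_0^{2a}g(x)\,\frac{dx}{x}.\tag{2}$$

The function $g$ is concave and is positive exactly on $(0,2a)$. Its maximum is $g^*\doteq-\frac12\ln(1-\gamma^2)$. The constant $\kappa(\gamma)$ is continuous in $\gamma$. Since $1-\gamma^2\le-g''\le1$ on $[0,2a]$, we have

$$(1-\gamma^2)\,a^2\le\kappa(\gamma)\le a^2.$$

Asymptotic notation refers to the following regime:

**(A)** $\psi$ and $\gamma$ are fixed, $\varepsilon\to0$, and $m$ varies with $\varepsilon$ so that $\ln m/\ln L\to\infty$.

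Some condition on $m$ is needed, because $m$ calls always suffice to fit the sample exactly. Indeed, querying a nonzero least squares residual yields a feature outside the current span.

## 3 Non-monotone losses and their scales

An SCL on $\mathbb R$ is a strictly convex differentiable function $\psi:\mathbb R\to\mathbb R_+$ with $\psi'(0)<0$ [9]. It is either decreasing or has a unique minimizer, which is positive.

**Definition 1** *A Non-Monotone Loss (NML) is an SCL on $\mathbb R$ that has a minimizer.*

Besides the squared loss, NML contains the label-smoothed version $(1-\nu)\psi(x)+\nu\psi(-x)$, $0<\nu<1/2$, of every SCL on $\mathbb R$. Rescaling the argument and subtracting a constant do not change $N_\psi$. We therefore assume that the minimizer is $1$ and that $\psi(1)=0$. For $s\ge0$, let

$$\Delta_-(s)\doteq\min\{\psi(1-s),\psi(1+s)\},\qquad\Delta_+(s)\doteq\max\{\psi(1-s),\psi(1+s)\}.$$

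Both functions are continuous and increasing, and $\Delta_\pm(s)/s$ is nondecreasing by convexity. Our bounds involve

$$\lambda_\pm(s)\doteq\ln_+\min\{\Delta_\pm(s)/\varepsilon,\ m\},\qquad\Lambda_\pm\doteq\int_0^1\lambda_\pm(s)\,\frac{ds}{s}.\tag{3}$$

Roughly, $e^{-\lambda(s)}$ is the fraction of margins allowed at distance $s$ from the minimizer, and $\Lambda$ adds up these exponents over all scales.

If $\Delta_\pm(s)=s^p$, then $\Lambda_\pm=M(2L-M)/(2p)$. This remains true up to a factor $1+o(1)$ when the minimum has *power type* $p$, meaning that $\psi(x)=|x-1|^{p+o(1)}$ as $x\to1$. Indeed, for any small $\eta>0$, $\Delta_\pm$ then lies between constant multiples of $s^{p+\eta}$ and $s^{p-\eta}$ on $(0,1]$. Table 1 gives examples.

| loss | $\Lambda_\pm$ for $m\ge1/\varepsilon$, up to a factor $1+o(1)$ |
|---|---|
| squared loss $(1-x)^2$ | $L^2/4$ |
| label-smoothed logistic or exponential loss | $L^2/4$ |
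| $\lvert1-x\rvert^p$, $p>1$ | $L^2/(2p)$ |
| $\exp(-1/\lvert1-x\rvert)$ near $x=1$ | $L\ln L$ |

Table 1: Some NMLs and their integrals (3).

The next Lemma disposes of the lower order terms in both of our bounds. Define $d_\pm$ by $\Delta_\pm(e^{-d_\pm})=\varepsilon$.

**Lemma 1** *Under (A), for either choice of index, we have $\Lambda=O(L^2)$, $\lambda(1)\to\infty$, $\lambda(1)=o(\Lambda)$ and $d\ln\Lambda=o(\Lambda)$.*

**Proof:** The first claim follows from $\Delta(s)\le s\Delta(1)$ on $[0,1]$, and the second is immediate.

For fixed $s_0\in(0,1)$, we have $\lambda(s)\ge\lambda(1)-O(1)$ on $[s_0,1]$. Hence $\liminf\Lambda/\lambda(1)\ge\ln(1/s_0)$, which gives the third claim.

Finally, $\Delta(s)/\varepsilon\ge se^d$ for $s\ge e^{-d}$, so

$$\Lambda\ge\int_0^d\min\{z,\ln m\}\,dz\ge\tfrac12\,d\min\{d,\ln m\}.$$

Thus $d\le\max\{\sqrt{2\Lambda},\,2\Lambda/\ln m\}$. The last claim follows, since $\ln\Lambda=O(\ln L)=o(\ln m)$. $\square$

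## 4 A lower bound for any booster

We build a weak learner whose answers on each example are nearly unpredictable. Call a random vector $\boldsymbol\xi\in\{-1,+1\}^T$ a *$\gamma$-source* if $|\mathbf E[\xi_t\mid\xi_1,\dots,\xi_{t-1}]|\le\gamma$ for all $t$. These are the sources of Santha and Vazirani [10]. For $\boldsymbol\alpha\in\mathbb R^T$ and $s,\theta>0$, let

$$p_\gamma(\boldsymbol\alpha,s)\doteq\inf_{\gamma\text{-sources}}\mathbf{Pr}\big[\,|\langle\boldsymbol\alpha,\boldsymbol\xi\rangle-1|>s\,\big],\qquad G(\theta)\doteq\sum_t g(\theta|\alpha_t|)_+ .$$

The measure $d\theta/\theta$ is invariant under scaling. Each nonzero coefficient therefore contributes exactly $\kappa(\gamma)$ to the integral of $G$, and

$$\int_0^\infty G(\theta)\,\frac{d\theta}{\theta}\ \le\ \kappa(\gamma)\,T.\tag{4}$$

The following Lemma shows that the margin can concentrate around 1 only if $G$ is large over a long range of $\theta$. It assumes nothing about the sizes or the order of the coefficients.

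**Lemma 2** *Let $\eta\in(0,1)$ and $\ell\ge\ell_0\doteq12/(\eta^2(1-\gamma))$. If $G(\theta)\le\ell$ for some $\theta$ with $4\ell\le\theta\le\eta\ell/s$, then $p_\gamma(\boldsymbol\alpha,s)\ge e^{-(1+4\eta)\ell}$.*

**Proof:** Let $x_t\doteq\theta|\alpha_t|$ and $\mu_t\doteq x_t\tanh(x_t-a)$. Let $\tau$ be the largest index in $\{1,\dots,T\}$ such that $\sum_{t\ge\tau}\mu_t\ge2\eta\ell$, with $\tau\doteq0$ if there is none. In both cases,

$$\mu\doteq\sum_{t>\tau}\mu_t<2\eta\ell .$$

*Independent signs.* Under a law $P$, let $\zeta_t$, $t>\tau$, be independent signs of mean $-\gamma$, and put $S\doteq\sum_{t>\tau}x_t\zeta_t$. We use Cramér's change of measure. By (2), $\mathbf E_Pe^{x\zeta_t}=e^{-g(x)}$, so

$$\frac{dQ}{dP}\doteq\exp\Big(S+\sum_{t>\tau}g(x_t)\Big)$$

defines a law $Q$. Under $Q$ the signs are independent, and $x_t\zeta_t$ has mean $\mu_t$ and variance $x_t^2\operatorname{sech}^2(x_t-a)$.

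For $0\le z\le x$, we have $\operatorname{sech}^2(z-a)\ge(1-\gamma^2)\operatorname{sech}^2(x-a)$, as is seen by treating $z\le a$ and $z\ge a$ separately. Therefore

$$\mu_t+g(x_t)=\int_0^{x_t}z\operatorname{sech}^2(z-a)\,dz\ \ge\ \frac{1-\gamma^2}{2}\operatorname{Var}_Q(x_t\zeta_t).\tag{5}$$

Let $k\doteq\mu+\sum_{t>\tau}g(x_t)$. From (5) and $G(\theta)\le\ell$, we get

$$0\le k\le(1+2\eta)\ell,\qquad\mu\ge-\ell,\qquad\operatorname{Var}_QS\le\frac{6\ell}{1-\gamma^2}.$$

Since $\ell\ge\ell_0$, Chebyshev's inequality gives $Q[\,|S-\mu|<\eta\ell\,]\ge1/2$. On this event, $dQ/dP=e^{S-\mu+k}\le e^{(1+3\eta)\ell}$. Hence

$$P[S>\mu-\eta\ell]\ \ge\ q\doteq\tfrac12e^{-(1+3\eta)\ell}.\tag{6}$$

*Arbitrary sources.* Let $\boldsymbol\xi$ be a $\gamma$-source. Given the past, each $\xi_t$ takes either value with probability at least $(1-\gamma)/2$. Coupling one coordinate at a time shows that, given $\xi_1,\dots,\xi_\tau$, each of the two sums $\pm\sum_{t>\tau}\theta\alpha_t\xi_t$ stochastically dominates $S$ under $P$.

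Suppose first that $\tau=0$. By (6), with probability at least $q$ we have $-\theta\langle\boldsymbol\alpha,\boldsymbol\xi\rangle>\mu-\eta\ell\ge-2\ell$, and so $\langle\boldsymbol\alpha,\boldsymbol\xi\rangle<1/2$. Since $s\le\eta/4$, the margin then lies outside $[1-s,1+s]$.

Suppose now that $\tau\ge1$. Condition on $\xi_1,\dots,\xi_{\tau-1}$, and let $Y\doteq\sum_{t\ge\tau}\theta\alpha_t\xi_t$. We have $x_\tau+\mu\ge\mu_\tau+\mu\ge2\eta\ell$. Prescribing $\xi_\tau$ and then applying (6), we find that each of the events $Y>\eta\ell$ and $Y<-\eta\ell$ has probability at least $q(1-\gamma)/2$. The values of $Y$ that put the margin in $[1-s,1+s]$ form an interval of length $2\theta s\le2\eta\ell$. At least one of the two events misses this interval entirely.

In both cases $p_\gamma(\boldsymbol\alpha,s)\ge q(1-\gamma)/2$. The Lemma follows because $e^{\eta\ell}>4/(1-\gamma)$. $\square$

We now transfer this to a finite sample, on which the booster may concentrate its weights and choose $\boldsymbol\alpha$ after seeing all answers. The use of randomly biased features for lower bounds goes back to Freund [5].

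**Lemma 3** *Let $\gamma<\gamma'<1$ and $C\doteq14/(\gamma'-\gamma)^2$. For all $m$ and $T$, there is a randomized $\gamma$-weak learner with $\pm1$-valued features that has the following property. Against any booster making $T$ calls, with probability at least $3/4$, simultaneously for all $\boldsymbol\alpha$ and $s$, the number of margins outside $[1-s,1+s]$ is at least*

$$\tfrac12\,m\,p_{\gamma'}(\boldsymbol\alpha,s)-CT^2 .$$

**Proof:** Let $n\doteq\lceil2\ln(8T)/(\gamma'-\gamma)^2\rceil$. On query $\boldsymbol w_t$, the learner draws independent signs $\xi_{t,i}$ of mean $\gamma'\sigma(w_{t,i})$. It sets $v_{t,i}=\sigma(w_{t,i})$ on the $n$ examples with the largest $|w_{t,i}|$ (on all of them if $m\le n$), and $v_{t,i}=\xi_{t,i}$ on the others. If (1) fails, it returns $v_{t,i}=\sigma(w_{t,i})$ for all $i$ instead. Thus (1) always holds.

Normalize a nonzero query so that $\|\boldsymbol w_t\|_1=1$. The left side of (1) has mean at least $\gamma'$, and the squared weights of the randomized examples sum to at most $1/n$. By Hoeffding's inequality, the fallback is used with probability at most $e^{-n(\gamma'-\gamma)^2/2}\le1/(8T)$. With probability at least $7/8$ it is never used, and then $(v_{t,i})_t=(\xi_{t,i})_t$ for all but $nT$ examples.

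Fix $\mathcal B\subseteq\{-1,+1\}^T$. Let $p$ be its least probability under a $\gamma'$-source, and let $X$ count the $i$ with $(\xi_{t,i})_t\in\mathcal B$. Define functions of sign strings by backward induction:

$$V_T(\boldsymbol z)\doteq e^{-1_{\boldsymbol z\in\mathcal B}},\qquad V_{t-1}(\boldsymbol z)\doteq\max_{|b|\le\gamma'}\Big\{\tfrac{1+b}2V_t(\boldsymbol z,+1)+\tfrac{1-b}2V_t(\boldsymbol z,-1)\Big\}.$$

The maximizers define a $\gamma'$-source, so $V_0\le1-(1-1/e)p\le e^{-p/2}$. Given the whole past and the query, the signs of round $t$ are independent with means $\pm\gamma'$. Hence $\prod_iV_t(\xi_{1,i},\dots,\xi_{t,i})$ is a supermartingale, and $\mathbf Ee^{-X}\le e^{-mp/2}$. Markov's inequality gives

$$\mathbf{Pr}[X<mp/2-8T^2]\le e^{-8T^2}.$$

The sets $\mathcal B$ that we need are unions of two open halfspaces. Halfspaces have VC dimension $T+1$, so by Sauer's lemma there are at most $(2^T+1)^{2(T+1)}\le2^{8T^2}$ such sets. Since $(2/e)^{8T^2}<1/8$, all of them satisfy $X\ge mp/2-8T^2$ with probability at least $7/8$. It remains to note that $8T^2+nT\le CT^2$. $\square$

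**Theorem 1** *For any NML $\psi$, under (A),*

$$N_\psi(\varepsilon,\gamma,m)\ge(1-o(1))\,\Lambda_-/\kappa(\gamma).$$

*This holds even if weak learners are restricted to $\pm1$-valued features.*

**Proof:** We drop the index "$-$". Fix $\eta\in(0,1/7]$ and $\gamma'\in(\gamma,1)$, and take $G$ and $\ell_0$ relative to $\gamma'$. Consider a booster that succeeds with $T$ calls. We may assume $T\le\Lambda/\kappa(\gamma)=O(L^2)$. By (A), we then have $CT^2\le m^\eta$ for small $\varepsilon$.

With positive probability, the booster succeeds and the conclusion of Lemma 3 holds. Fix such an outcome and its output $\boldsymbol\alpha$. At most $m\varepsilon/\Delta(s)$ margins lie outside $[1-s,1+s]$. Whenever $\lambda(s)>0$, it follows that

$$p_{\gamma'}(\boldsymbol\alpha,s)\le\frac{2\varepsilon}{\Delta(s)}+\frac{2}{m^{1-\eta}}\le4e^{-(1-\eta)\lambda(s)}.\tag{7}$$

Let $\beta\doteq1+7\eta$. For $\ell_0\le\ell\le\lambda(1)/\beta$, let $s_\ell$ be the least $s$ with $\lambda(s)\ge\beta\ell$. Since $(1-\eta)\beta\ge1+5\eta$ and $e^{\eta\ell}>4$, inequality (7) gives $p_{\gamma'}(\boldsymbol\alpha,s_\ell)<e^{-(1+4\eta)\ell}$.

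By Lemma 2, $G(\theta)>\ell$ for every $\theta$ with $4\ell\le\theta\le\eta\ell/s_\ell$. The set $\{G>\ell\}$ thus has measure at least $\ln(1/s_\ell)-\ln(4/\eta)$ for $d\theta/\theta$. Integrating over $\ell$ and using (4), we obtain

$$\kappa(\gamma')\,T\ \ge\ \int_0^1\Big(\frac{\lambda(s)}{\beta}-\ell_0\Big)_+\frac{ds}{s}-\lambda(1)\ln\frac4\eta\ \ge\ \frac{\Lambda}{\beta}-\ell_0d-\lambda(1)\ln\frac4\eta .\tag{8}$$

By Lemma 1, the last two terms are $o(\Lambda)$. Letting $\eta\to0$ and $\gamma'\to\gamma$ completes the proof. $\square$

When $m\ge1/\varepsilon$, we have $\lambda_-(1)=L+O(1)$, so Lemma 1 gives $N_\psi/L\to\infty$. Hence no NML can be minimized at a geometric rate independent of the sample size.

The proof also gives a bound that is uniform in $\gamma$. For the squared loss and $\gamma\le1/4$, take $\gamma'=2\gamma$ and $\eta=1/7$. If $m\ge1/\varepsilon$ and $CT^2\le m^{1/7}$, then (8) gives $5\gamma^2T\ge L^2/8-O(L)$, with an absolute constant in the last term. Thus $N_\psi\ge L^2/(50\gamma^2)$ once $\varepsilon$ is below an absolute constant and $m\ge\max\{1/\varepsilon,(L^4/\gamma^6)^7\}$.

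## 5 MLS: a multi-scale booster for any NML

Inequality (4) suggests how to meet the bound: spread the coefficients over the scales with a density proportional to $\lambda$. Our algorithm, MLS, does so with positive coefficients $\alpha_1,\dots,\alpha_T$ fixed in advance. Its analysis follows the potential method of drifting games [5, 11], with exponentials of the residuals as in [4]. The new ingredient is that each example chooses its own scale at each round.

Given positive numbers $c_k$ and $\theta_k$ for $0\le k\le T$, define the increasing functions

$$U_t(x)\doteq\min_{0\le k\le T}\ c_k\exp\Big(\theta_kx-\sum_{u>t}g(\theta_k\alpha_u)\Big),\qquad0\le t\le T.\tag{9}$$

---

**Algorithm 1:** MLS

**Input:** a sample, a $\gamma$-weak learner, parameters $(\alpha_t)$, $(c_k)$, $(\theta_k)$;

Let $r_{0,i}\leftarrow1$ for all $i$;

**for** $t=1,2,\dots,T$ **do**

- **[SC]** (scale choice) for each $i$, let $k$ attain the minimum in $U_{t-1}(|r_{t-1,i}|)$, and let $x_i\leftarrow\theta_k\alpha_t$;
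- **[WU]** (weights) $w_{t,i}\leftarrow\sigma(r_{t-1,i})\,U_{t-1}(|r_{t-1,i}|)\,e^{g(x_i)}\sinh x_i$;
- get $h_t$ from the weak learner on $\boldsymbol w_t$, and let $r_{t,i}\leftarrow r_{t-1,i}-\alpha_tv_{t,i}$;

**Output:** $H\doteq\sum_t\alpha_th_t$, whose margins are $1-r_{T,i}$.

---

Given its parameters, MLS makes $O(mT^2)$ arithmetic operations and evaluations of elementary functions.

**Lemma 4** *For any choice of parameters, MLS satisfies*

$$\frac1m\sum_iU_T(|r_{T,i}|)\le U_0(1)+\sum_{t=1}^TU_t(\alpha_t).$$

**Proof:** Fix a round $t$ and an example. Drop the index $i$, and write $\sigma$ for $\sigma(r_{t-1})$. By (2) and [WU],

$$A\doteq U_{t-1}(|r_{t-1}|)\,e^{g(x)}(\cosh x-\sigma v_t\sinh x)=U_{t-1}(|r_{t-1}|)+\gamma|w_t|-w_tv_t,$$

and $A>0$.

If $\sigma r_t\ge0$, then $|r_t|=|r_{t-1}|-\alpha_t\sigma v_t$. By convexity, $e^{-x\sigma v_t}\le\cosh x-\sigma v_t\sinh x$. Keeping in (9) the index chosen in [SC], we get $U_t(|r_t|)\le A$.

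If $\sigma r_t<0$, then $|r_t|\le\alpha_t$, and so $U_t(|r_t|)\le U_t(\alpha_t)$.

In both cases $U_t(|r_t|)\le A+U_t(\alpha_t)$. We average over the examples, apply (1), and sum over $t$. $\square$

**Theorem 2** *For any NML $\psi$, under (A), the parameters can be chosen so that MLS has excess risk at most $\varepsilon$ against every $\gamma$-weak learner, with*

$$T\le(1+o(1))\,\Lambda_+/\kappa(\gamma).$$

**Proof:** We drop the index "$+$" and take $\varepsilon$ small. Fix $K>0$, and let $\kappa_K\doteq\int_0^Kg(2ae^{-z})\,dz$. This tends to $\kappa(\gamma)$ as $K\to\infty$.

*Parameters.* Let $f(s)\doteq0$ if $\Delta(s)\le\varepsilon/2$, and $f(s)\doteq2\min\{\Delta(s)/\varepsilon,m\}$ otherwise. Put $\Theta\doteq2\ln(\Lambda^2f(1))$, and define

$$\ell(z)\doteq\begin{cases}2\Theta&\text{if }z\le0,\\ \ln_+\!\big(\Lambda^2f(e^{-z})\big)&\text{if }z>0,\end{cases}\qquad F(z)\doteq\frac1{\kappa_K}\int_0^z\ell(u-K)\,du .$$

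The function $\ell$ is nonincreasing. Since $\Delta(s/2)\le\Delta(s)/2$, it vanishes for $z\ge d+1$. Let $T\doteq\lfloor F(\infty)\rfloor$. For $0\le t\le T$, let $z_t$ be the least $z\ge0$ with $F(z)=t$. We choose

$$\theta_t\doteq\Theta e^{z_t}\ \ (t\ge0),\qquad c_0\doteq e^\Theta,\qquad\alpha_t\doteq\frac{2a}{\theta_t},\ \ c_t\doteq e^{\ell(z_t)}\ \ (t\ge1).$$

*Number of calls.* By Lemma 1,

$$\kappa_KT\le2K\Theta+\Lambda+(d+1)\ln(2\Lambda^2)=(1+o(1))\Lambda.\tag{10}$$

*Upper bound on the potential.* Fix $t\ge0$, and let $q(z)\doteq g(2ae^{z_t-z})$ for $z\ge z_t$. This function is nonnegative. For $0<y<g^*$, the set $\{q>y\}$ is an open interval $(z',z'')$, and it contains at least $F(z'')-F(z')-1$ of the points $z_u$, $u>t$. Integrating over $y$ gives

$$\sum_{u>t}g(\theta_t\alpha_u)=\sum_{u>t}q(z_u)\ \ge\ \int_{z_t}^\infty q\,dF-g^*\ \ge\ \ell(z_t)-g^*.$$

The last step uses $F'\ge\ell(z_t)/\kappa_K$ almost everywhere on $[z_t,z_t+K]$. Taking $k=t$ in (9), we get $U_0(1)\le e^{g^*}$ and $U_t(\alpha_t)\le e^{2a+g^*}$. Lemma 4 and (10) then yield

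$$\frac1m\sum_iU_T(|r_{T,i}|)\le(T+1)e^{2a+g^*}\le\Lambda^2 .\tag{11}$$

*From the potential to the risk.* Since $F'\le2\Theta/\kappa_K$, we have $z_t\ge t\kappa_K/(2\Theta)$, and so $\sum_t\alpha_t\le4a/\kappa_K$. All residuals are therefore bounded in absolute value by $B\doteq1+4a/\kappa_K$, which does not depend on $\varepsilon$. As $f(B)\le f(1)\Delta(B)/\Delta(1)$, we have $e^\Theta\ge\Lambda^2f(B)$ for small $\varepsilon$.

We claim that $U_T(x)\ge\Lambda^2f(x)$ on $[0,B]$. Consider the term $c_ke^{\theta_kx}$ in (9).

- If $k=0$ or $x>e^{-z_k}$, it is at least $e^\Theta\ge\Lambda^2f(x)$.
- Otherwise, it is at least $c_k\ge\Lambda^2f(e^{-z_k})\ge\Lambda^2f(x)$.

This proves the claim, and (11) gives $(1/m)\sum_if(|r_{T,i}|)\le1$. In particular, no term of this sum equals $2m$, so the cap in the definition of $f$ is never reached. It follows that

$$\psi(1-r_{T,i})\le\Delta(|r_{T,i}|)\le\frac\varepsilon2\big(1+f(|r_{T,i}|)\big),$$

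and the excess risk is at most $\varepsilon$. Since $K$ is arbitrary, (10) gives the Theorem. $\square$

**Corollary 1** *Under (A), if the minimum of the NML $\psi$ has power type $p$, then*

$$N_\psi(\varepsilon,\gamma,m)=(1+o(1))\,\frac{M(2L-M)}{2p\,\kappa(\gamma)} .$$

*If $\psi$ is symmetric about its minimizer in some neighborhood of it, then $N_\psi=(1+o(1))\Lambda_+/\kappa(\gamma)$.*

**Proof:** In the first case, $\Lambda_\pm$ were computed in section 3. In the second, $\Lambda_+-\Lambda_-=O(1)$. Theorems 1 and 2 then match. $\square$

The parameters designed for $m$ examples also work on smaller samples. The best squared risk that can be guaranteed after $T$ calls, over all sample sizes, is therefore

$$\exp\big(-(2+o(1))\sqrt{\kappa(\gamma)\,T}\big).$$

For comparison, AdaBoost guarantees $\exp(-g^*T)$ for the exponential risk.

Lemma 4 uses only the bound $|r_{0,i}|\le1$ on the initial residuals. The same rate is thus optimal for least squares regression on targets in $[-1,1]$ by linear combinations of the features of a $\gamma$-weak learner.

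## 6 ULS and the squared loss

We now compare this optimum with classical ULS, which fits one leveraging coefficient per iteration. In this section, inner products and the norms $\|\cdot\|_1$ and $\|\cdot\|_2$ are taken for the uniform distribution on the sample.

For the squared loss, the weights of ULS are proportional to the residuals $\boldsymbol r$, which start at $\boldsymbol1$. An iteration replaces $\boldsymbol r$ by $\boldsymbol r-\alpha\boldsymbol v$, where $\alpha=\langle\boldsymbol r,\boldsymbol v\rangle/\|\boldsymbol v\|_2^2$. The risk is $R=\|\boldsymbol r\|_2^2$.

**Theorem 3** *Let $\gamma\le1/2$ and $\varepsilon<1/5$. Let $J$ be the number of iterations that classical ULS needs to reach squared risk $\varepsilon$, in the worst case over samples and over $\gamma$-weak learners with features in $[-1,1]$. Then*

$$\tfrac18\,(5\varepsilon)^{-1/(6\gamma)}\ \le\ J\ \le\ \gamma^{-2}\varepsilon^{-2-2/\gamma}.$$

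**Proof:** *Upper bound.* We adapt an argument of DeVore and Temlyakov [3]. Let $b_j\doteq1+\alpha_1+\dots+\alpha_j$. Then $\|\boldsymbol r_j\|_\infty\le b_j$, and so $\|\boldsymbol r_j\|_1\ge R_j/b_j$. By (1),

$$R_j=R_{j-1}-\alpha_j\langle\boldsymbol r_{j-1},\boldsymbol v_j\rangle\le R_{j-1}\Big(1-\frac{\gamma\alpha_j}{b_{j-1}}\Big)\le R_{j-1}\Big(\frac{b_j}{b_{j-1}}\Big)^{-\gamma}.$$

Hence $R_j\le b_j^{-\gamma}$. As long as $R_j>\varepsilon$, we have $\|\boldsymbol r_j\|_1\ge\varepsilon^{1+1/\gamma}$, and the next iteration lowers the risk by at least $\gamma^2\varepsilon^{2+2/\gamma}$. The bound follows from $R_0=1$.

*Lower bound.* We first move the residual onto a single example by many small rotations, a device familiar from the study of products of projections [6]. Let

$$n\doteq\Big\lfloor\frac1{2\gamma}\Big\rfloor,\qquad\omega\doteq\frac{\pi}{4n},\qquad k\doteq\Big\lfloor n\ln\frac1{5\varepsilon}\Big\rfloor,\qquad m\doteq2^k .$$

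Suppose that $\boldsymbol r$ is a positive multiple of the indicator $\boldsymbol1_{\mathcal A}$ of a set of mass $\mu$, and let $\mathcal B$ be one half of $\mathcal A$. The angle between $\boldsymbol1_{\mathcal A}$ and $\boldsymbol1_{\mathcal B}$ is $\pi/4$. Every $\boldsymbol u$ in the plane they span satisfies

$$\|\boldsymbol u\|_1\le\sqrt\mu\,\|\boldsymbol u\|_2,\qquad\|\boldsymbol u\|_\infty\le\sqrt{2/\mu}\,\|\boldsymbol u\|_2 .$$

Turn the line through $\boldsymbol r$ by the angle $\omega$ towards $\boldsymbol1_{\mathcal B}$. The weak learner returns the vector $\boldsymbol v$ of the plane that is orthogonal to the new line, with $\|\boldsymbol v\|_\infty=1$ and $\langle\boldsymbol r,\boldsymbol v\rangle>0$. This satisfies (1), because

$$\langle\boldsymbol r,\boldsymbol v\rangle=\|\boldsymbol r\|_2\|\boldsymbol v\|_2\sin\omega\ge\frac{\sin\omega}{\sqrt2}\|\boldsymbol r\|_1\ge\frac{\|\boldsymbol r\|_1}{2n}\ge\gamma\|\boldsymbol r\|_1 .$$

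ULS then projects $\boldsymbol r$ onto the new line. After $n$ such iterations, $\boldsymbol r$ is a positive multiple of $\boldsymbol1_{\mathcal B}$, and the risk has been multiplied by $\cos^{2n}\omega\ge e^{-n\tan^2\omega}\ge e^{-1/n}$. After $k$ halvings, one example has residual $\rho>0$, all others have residual $0$, and the risk is at least $e^{-k/n}\ge5\varepsilon$.

Assume $m\ge4$. From now on, the weak learner returns $v_i=\sigma(r_i)$, whose edge is 1. The other $m-1$ examples keep a common residual $z$. If $|z|\le\rho/(m-1)$, then $\alpha=(\rho+(m-1)|z|)/m$, and the new residuals satisfy

$$\rho'=\Big(1-\frac1m\Big)(\rho-|z|)\ge\Big(1-\frac2m\Big)\rho,\qquad|z'|=\frac{\rho'}{m-1}.$$

After $m/4$ further iterations, $\rho$ has lost at most half of its value, so the risk still exceeds $\varepsilon$. Thus $J\ge m/4$, which is also trivially true when $m<4$. Finally, $n\ln2\ge1/(6\gamma)$ gives $m/4\ge\frac18(5\varepsilon)^{-1/(6\gamma)}$. $\square$

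This does not conflict with Theorem 2 of [9], whose bound depends on the smallest $L_1$ norm of the weights. The example shows that this norm, averaged over the sample, can be exponentially small in $1/\gamma$ while the risk remains of constant order.

## Conclusion

We have determined, with its leading constant, the number of weak learner calls needed to minimize a non-monotone surrogate whose minimum is locally symmetric or of power type. For the squared loss, the power of $1/\varepsilon$ required by classical ULS can be lowered to order $\ln^2(1/\varepsilon)$, and no further.

The lower bound concerns the risk of the linear separator itself, which is the objective in [9]. It does not cover clipped or thresholded outputs, which on binary labels can achieve AdaBoost's rate. We leave open the exact cost for minima whose two sides are so different that $\Lambda_+/\Lambda_-$ does not tend to 1, and the exact rate of totally corrective ULS.
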